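# Interior Regularity of Inpainting via Universal Shearlet Systems

Claude

*Autonomous unpublished manuscript*

**Abstract** Known guarantees for shearlet inpainting treat one frequency band at a time and let the gap shrink with the scale. We keep the image unfiltered and the mask fixed, and ask whether $\ell^1$ minimization continues a sharp edge through the hole. For band-limited universal shearlet frames with smooth windows and a fixed scaling exponent $0<\alpha<2$, we prove that it never does. For every open mask, each minimizer of finite norm gains more than one derivative inside the mask. In dimension $D$ it is Hölder continuous there whenever $(D-1)\alpha\le2$, which covers parabolic shearlets for images and videos. For $D\ge3$ we use a smooth version of the boundary shearlets. Adding a total variation or second order total generalized variation term does not restore the jumps. In the other direction, we construct admissible windows and a minimizer that is nowhere $C^3$, and we show that for $\alpha=0$ certain flat edges are recovered exactly across a thin slab.

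**Keywords** Inpainting · $\ell^1$ Minimization · Shearlets · Regularity of minimizers · Total generalized variation

**Mathematics Subject Classification** 42C40 · 42C15 · 49N60 · 94A08

## 1 Introduction

Inpainting fills in a part of an image that has been lost or covered, such as a scratch, a block of a video or a seismic trace. A standard method selects, among all completions, one whose frame coefficients have the least $\ell^1$ norm [9]. Shearlets represent edges sparsely, and they are used in the hope that they will carry edges across the hole.

The asymptotic theory of this method began with King, Kutyniok and Zhuang [15]. In [10], Genzel and Kutyniok related the admissible gap to the length $2^{-\alpha_jj}$ of a universal shearlet, and in [1], Amiri and Kamyabi-Gol treated dimension $D$. Curved singularities were studied in [12] and textures in [8]. In these works the image is filtered at scale $j$, and recovery is proved for a gap that shrinks fast enough as $j\to\infty$. The negative result in [15] concerns thresholding.

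Both [1] and [10] ask what $\ell^1$ minimization does when the gap is larger than the shearlets. For a fixed hole, this is the situation at all but finitely many scales. The experiments in [1, Sect. 5] raise a related question. There, shearlet thresholding visibly smooths the image, and sharper edges are attributed to an additional total generalized variation (TGV) term.

In this paper we develop a regularity theory for the minimizers, with no image model and no restriction on the open mask. We assume that the windows are smooth and that $\alpha_jj=\alpha j+O(1)$. For $D\ge3$, smoothness requires a change in the boundary elements of [1], explained in Sect. 3.1.

Our main result, Theorem 1, concerns $0<\alpha<2$. If $(D-1)\alpha\le2$, it gives $p>1$ such that every minimizer $u$ satisfies
$$
\sum_{\psi\text{ centered at depth}>r\text{ in the hole}}4^{pj(\psi)}|\langle u,\psi\rangle|\le Cr^{-2p/\alpha}\sum_\psi|\langle u,\psi\rangle|,\qquad 0<r\le1 .
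$$
The constant depends only on the frame, and the power of $r$ is optimal. For parabolic shearlets, it follows that an inpainted image is locally Hölder continuous of order greater than $1/4$ in the hole, and an inpainted video is locally Hölder continuous of some positive order. In every dimension, and for a natural range of scale weights, the minimizer is locally in $W^{1,1}$ in the hole. Thus an image with a jump in the hole is never recovered exactly, however small the hole is.

Three further results delimit this phenomenon. Theorem 2 gives a planar parabolic system and a minimizer that is nowhere $C^3$, so the gain is finite in general. Theorem 3 shows that the hypothesis $\alpha>0$, which is condition (INP1) of [1], cannot be dropped. Theorem 4 shows that jumps remain impossible when total variation (TV) or second order TGV is added. All statements concern exact minimizers of the continuum problem. We do not treat $\alpha=2$ or compactly supported shearlets.

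The closest regularity results we know concern other functionals of linear growth. Jump sets in variational denoising are studied in [6, 7]. Continuity of nonlocal minimizers is proved through level sets in [4], and under a degenerate ellipticity condition in [19]. Neither tool is available for a frame norm. The conclusion also differs, since half-spaces minimize both the classical and the fractional perimeter [5].

Our proof compares a minimizer with a locally smoothed copy of itself, in the spirit of Savaré's localized translations [18]. Li [16] showed that the fractional heat flow strictly contracts the $L^1$ norm of a function with a spectral gap, by changing its symbol inside the gap. We use his idea. The new difficulties are that shearlet coefficients are samples on a lattice which may be critical, and that the smoothing must be confined to the hole.

The paper is organized as follows. Section 2 describes the minimization problem. Section 3 introduces the frames and proves the main theorem. Section 4 contains the two specific image models, and Sect. 5 treats TV and TGV.

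## 2 Abstract Model and Weighted $\ell^1$ Minimization

Let $D\ge2$ and let the mask $\mathfrak M\subset\mathbb R^D$ be open. Put
$$\mathfrak M_r=\{x:\operatorname{dist}(x,\mathbb R^D\setminus\mathfrak M)>r\}.$$
Let $\Psi=(\psi_\gamma)$ be a Parseval frame of real Schwartz functions, and let $\omega_\gamma>0$. We write
$$
u_\gamma=\langle u,\psi_\gamma\rangle,\qquad \|u\|_\Psi=\sum_\gamma\omega_\gamma|u_\gamma|,\qquad X=\{u\in L^1(\mathbb R^D):\|u\|_\Psi<\infty\}.
$$

**Definition 1** A function $u\in X$ is a *minimizer* for $\mathfrak M$ if $\|u\|_\Psi\le\|u+g\|_\Psi$ for every $g\in X$ that vanishes a.e. outside $\mathfrak M$.

For the frames below and $\omega_\gamma=1$, the space $X$ is the $\ell^1$-analysis space of [1, 10], and the minimizers are the outputs of [1, Algorithm 1] with finite norm. In this case each $f\in X$ agrees outside $\mathfrak M$ with a minimizer, by weak compactness in $L^2$ and Fatou's lemma.

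For $1<p<3/2$, let $P_t$ be the Fourier multiplier $e^{-t|\xi|^p}$. It is convolution with $t^{-D/p}k(t^{-1/p}x)$, where $k$ is an even probability density with $k(x)\le C(1+|x|)^{-D-p}$ [2].

Our competitors have the form $u+\chi v$, where $v=P_tu-u$ and $\chi$ is a cutoff supported in $\mathfrak M$. For any numbers $\chi_\gamma\in[0,1]$, the triangle inequality gives
$$
\|u+\chi v\|_\Psi\le\|u\|_\Psi+\sum_\gamma\omega_\gamma\chi_\gamma\big(|(P_tu)_\gamma|-|u_\gamma|\big)+\sum_\gamma\omega_\gamma\big|(\chi v)_\gamma-\chi_\gamma v_\gamma\big|. \tag{1}
$$
We shall show that, at fine scales, the first sum is negative and dominates the second.

## 3 Regularity of Universal Shearlet Inpainting

### 3.1 The $D$-dimensional Systems

We follow [1, 10, 11]. Let $\hat\phi$ be smooth and even, with $0\le\hat\phi\le1$, equal to $1$ on $[-\frac1{16},\frac1{16}]$ and supported in $[-\frac18,\frac18]$. Put
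$$
\hat\Phi(\xi)=\prod_i\hat\phi(\xi_i),\qquad W(\xi)=\big(\hat\Phi^2(\xi/4)-\hat\Phi^2(\xi)\big)^{1/2},\qquad W_j(\xi)=W(4^{-j}\xi).
$$
We assume that $W$ is smooth. It is supported in $\frac1{16}\le|\xi|_\infty\le\frac12$. Let $\upsilon$ be real, smooth and supported in $[-1,1]$, with $\sum_{l\in\mathbb Z}\upsilon^2(y-l)=1$, and with $\upsilon-1$ vanishing to infinite order at $0$.

A scaling sequence has $\alpha_0=0$, and $\alpha_jj$ is an integer at most $2j-1$ for $j\ge1$. Throughout we assume
$$
\alpha_jj=\alpha j+O(1),\qquad 0\le\alpha<2 . \tag{2}
$$
Set
$$
\lambda_j=4^j,\qquad L_j=2^{-\alpha j},\qquad \varepsilon_j=2^{(\alpha_j-2)j}\asymp(\lambda_jL_j)^{-1},\qquad s_0=\tfrac12+\tfrac{(D-1)\alpha}4 .
$$

A *band* $b=(j,d,l)$ consists of a scale $j\ge0$, a direction $1\le d\le D$, and $l\in\mathbb Z^D$ with $l_d=0$ and $|l|_\infty\le1/\varepsilon_j$. Frequencies are row vectors. The product $B_b$ of the shear and scaling matrices acts by
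$$
\eta B_b=\lambda_j(\eta_d\nu_b+\varepsilon_j\eta'),\qquad \nu_b=e_d+\varepsilon_jl,\qquad \eta'=\eta-\eta_de_d . \tag{3}
$$
Let $V_b(\xi)=\prod_{i\ne d}\upsilon\big(\xi_i/(\varepsilon_j\xi_d)-l_i\big)$. The windows $\Xi_b$ are as follows.

For $D=2$ we take the system of [10] unchanged. If $|l|<1/\varepsilon_j$, then $\Xi_b=W_jV_b$. The two extreme windows along a diagonal are restricted to their cones and glued into one. The glued band is assigned $d=1$ and twice the matrix (3), or the identity matrix if $j=0$.

For $D\ge3$, the gluing in [1, (8)] does not give smooth windows. The factors $\upsilon(\xi_3/(\varepsilon_j\xi_1)-l_3)$ and $\upsilon(\xi_3/(\varepsilon_j\xi_2)-l_3)$ agree on $\xi_1=\xi_2$, but their $\xi_1$-derivatives do not. We therefore normalize instead, as in [14]:
$$
\Xi_b=W_jV_b\Big(\sum_{b'\text{ of scale }j}V_{b'}^2\Big)^{-1/2}.
$$
The sum is at least $1$, and windows with $|l|_\infty\le1/\varepsilon_j-2$ are unchanged.

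In both cases we add a low-pass band of scale $0$, with window $\hat\Phi$ and the identity matrix. Let $\Omega_b=\operatorname{supp}\Xi_b$ and $\hat g_b(\eta)=\Xi_b(\eta B_b)$. For $\gamma=(b,k)$ with $k\in\mathbb Z^D$, put
$$
\psi_\gamma(x)=|\det B_b|^{1/2}g_b(B_bx-k),\qquad x_\gamma=B_b^{-1}k .
$$
In a formula involving $\gamma$ or $b$, the letter $j$ denotes its scale.

The support conditions give
$$
\operatorname{supp}\hat g_b\subset[-\tfrac12,\tfrac12]^D,\qquad |\eta_d|\ge2^{-6}\ \text{ on }\operatorname{supp}\hat g_b\ \text{ if }j\ge1 . \tag{4}
$$
Moreover, the $\hat g_b$ are uniformly bounded in every $C^K$. Indeed, $V_b(\eta B_b)=\prod_{i\ne d}\upsilon(\eta_i/\eta_d)$. In the normalizing sum only boundedly many terms are nonzero at a point, and by (3) the quotients $\xi_i/\xi_{d'}$ in those terms have $\eta$-derivatives $O(\varepsilon_j)$. For a glued planar band, the two angular factors are $\upsilon(\eta_2/\eta_1)$ and $\upsilon(-\eta_2/(\eta_1\pm\varepsilon_j\eta_2))$, and they match to infinite order at $\eta_2=0$.

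We also have $|\det B_b|\asymp\lambda_j^{2s_0}$ and
$$
\|B_b\|\le C\lambda_j,\quad \|B_b^{-1}\|\le CL_j,\quad \|\psi_\gamma\|_{L^1}\le C\lambda_j^{-s_0},\quad \sum_k|\psi_{b,k}(x)|\le C\lambda_j^{s_0}. \tag{5}
$$
By (4), the function $\sum_ku_{b,k}\psi_{b,k}$ has Fourier transform $\Xi_b^2\hat u$. The squared windows of scales $j\le J$ sum to $\hat\Phi^2(4^{-J-1}\xi)$. Hence $\Psi$ is a Parseval frame.

We use the weights
$$
\omega_\gamma=\omega_j=\lambda_j^{s-s_0},\qquad s\ge0 .
$$
**The unweighted problem is the case $s=s_0$.** By (5), the expansion $u=\sum u_\gamma\psi_\gamma$ converges absolutely in $L^1$ for $u\in X$, and $\|u\|_{L^1}\le C\|u\|_\Psi$. Unless indicated otherwise, constants depend only on $\Psi$ and $s$.

**Remark 1** If $s<1$, then $X$ contains functions with jumps. Let $\mathcal T=\{\xi:|(\xi_1,\dots,\xi_{D-1})|\le1\}$. By (3) and (4), a band of large scale that meets $\mathcal T$ has $d=D$ and $|l|\le C$. Suppose that $f\in BV(\mathbb R^D)$ has spectrum in $\mathcal T$. Its Littlewood–Paley pieces at frequency $\lambda_j$ have $L^1$ norm $O(\lambda_j^{-1})$. By (5), scale $j$ contributes $O(\lambda_j^{s-1})$ to $\|f\|_\Psi$, so $f\in X$. An example is
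$$
f(x)=w(x_1,\dots,x_{D-1})\,1_{[0,1]}(x_D), \tag{6}
$$
where $w$ is a nonzero Schwartz function with spectrum in the unit ball.

Call $b$ and $b'$ *adjacent* if $\Omega_b\cap\Omega_{b'}\ne\emptyset$. Put
$$N_0=\max\{D-1,\ s+(D-1)(1-\alpha/2)\}.$$

**Lemma 1** *The following statements hold.*

*(1). Each band is adjacent to boundedly many bands. Adjacent bands satisfy $|j-j'|\le1$ and $\|B_bB_{b'}^{-1}\|\le C$.*

*(2). Let $\varphi_\gamma=|\det B_b|^{1/2}h(B_b\,\cdot-k)$, where $\hat h$ is smooth and supported in $\operatorname{supp}\hat g_b$. Then $\langle\psi_{\gamma'},\varphi_\gamma\rangle=0$ unless the bands are adjacent, and*
$$|\langle\psi_{\gamma'},\varphi_\gamma\rangle|\le C_K\|\hat h\|_{C^K}\big(1+|B_b(x_\gamma-x_{\gamma'})|\big)^{-K}.$$

*(3). If $R\ge1$ and $f\in L^1$ has spectrum within distance $R/L_j$ of $\Omega_b$, then $\|f\|_\Psi\le CR^{N_0}\lambda_j^s\|f\|_{L^1}$.*

*Proof* We first count bands. Suppose that $\operatorname{dist}(\Omega_b,\Omega_{b'})\le R/L_j\le\lambda_j/100$. The support of $W$ gives $|j-j'|\le1$. By (3) and (4), the lines spanned by $\nu_b$ and $\nu_{b'}$ form an angle $O(R\varepsilon_j)$. For fixed $j'$ and $d'$, the latter lines are $c\varepsilon_j$-separated. So there are $O(R^{D-1})$ such bands $b'$.

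(1). The support of $W$ gives $|j-j'|\le1$. For the other claims we may ignore finitely many scales, and then the count applies. Take $\xi=\eta B_b\in\Omega_b\cap\Omega_{b'}$. Row $d$ of $B_b$ equals $\xi/\eta_d+O(1/L_j)$, and the other rows are $O(1/L_j)$. Since $\xi B_{b'}^{-1}=O(1)$ and $\|B_{b'}^{-1}\|\le CL_j$, all rows of $B_bB_{b'}^{-1}$ are bounded.

(2). By Plancherel's theorem, the inner product equals
$$
|\det B_bB_{b'}^{-1}|^{1/2}\int\hat g_{b'}(\eta B_bB_{b'}^{-1})\,\overline{\hat h(\eta)}\,e^{2\pi i\eta B_b(x_\gamma-x_{\gamma'})}\,d\eta .
$$
Integrate by parts and use (1).

(3). By (5), a band of scale $j'$ contributes at most $C\lambda_{j'}^s\|f\|_{L^1}$. Put $\mu=R/L_j$. If $\mu\le\lambda_j/100$, the count proves the claim. Otherwise the spectrum lies in $|\xi|\le C\mu$. There are $O(\lambda_{j'}^q)$ bands of scale $j'$, where $q=(D-1)(1-\alpha/2)>0$. The total is therefore at most $C\|f\|_{L^1}$ times
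$$
\mu^{s+q}=\lambda_j^s(\mu/\lambda_j)^{s+q}(\lambda_jL_j)^{D-1}\le C\lambda_j^sR^{N_0}.\qquad\square
$$

### 3.2 Local Smoothing and the Main Theorem

In this subsection $0<\alpha<2$. Fix an integer $n\ge\max\{N_0,4/\alpha\}$ and let $K=n+D+1$. For $1<p<3/2$ put
$$N=\max\{N_0,\,2p/\alpha\}\le n.$$
Let $E(\gamma,\gamma')=(1+|B_b(x_\gamma-x_{\gamma'})|)^{-K}$ for adjacent bands, and $E(\gamma,\gamma')=0$ otherwise. By (5) and Lemma 1(1), $E(\gamma,\gamma')\asymp E(\gamma',\gamma)$ and
$$
\sum_{\gamma'}E(\gamma,\gamma')\big(1+|x_\gamma-x_{\gamma'}|/L_j\big)^n\le C . \tag{7}
$$
Set $u^\sharp_\gamma=\sum_{\gamma'}E(\gamma,\gamma')|u_{\gamma'}|$. For $u\in X$ and $\varphi_\gamma$ as in Lemma 1(2), the frame expansion gives
$$
|\langle u,\varphi_\gamma\rangle|\le C\|\hat h\|_{C^K}\,u^\sharp_\gamma . \tag{8}
$$

Let $0<r\le1$. Mollifying the indicator of $\mathfrak M_{r/2}$ at scale $r/4$ gives a function $0\le\zeta\le1$ that is supported in $\mathfrak M$, equals $1$ on $\mathfrak M_r$, and satisfies $|\partial^\beta\zeta|\le C_\beta r^{-|\beta|}$. Define
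$$
\chi=\zeta^n,\quad \chi_\gamma=\chi(x_\gamma),\quad \rho_j=L_j/r,\quad
\sigma_\gamma=\begin{cases}\rho_j(\zeta(x_\gamma)+\rho_j)^{n-1},&\rho_j\le1,\\ \rho_j^{N_0},&\rho_j>1.\end{cases}
$$
Young's inequality and $N_0\le N\le n$ give, for every $\epsilon>0$,
$$
\sigma_\gamma\le\epsilon\chi_\gamma+C_\epsilon\rho_j^N . \tag{9}
$$

The next lemma shows that the cutoff almost commutes with the analysis operator.

**Lemma 2** *We have*
$$
|\chi(x)-\chi_\gamma|\le C\sigma_\gamma\big(1+|x-x_\gamma|/L_j\big)^n, \tag{10}
$$
*and for every $v\in X$,*
$$
\sum_\gamma\omega_j\big|(\chi v)_\gamma-\chi_\gamma v_\gamma\big|\le C\sum_\gamma\omega_j\sigma_\gamma|v_\gamma| . \tag{11}
$$

*Proof* Fix $\gamma$. Put $F=\chi-\chi_\gamma$, $R=\max\{1,\rho_j\}$ and $H(x)=(1+|x-x_\gamma|/L_j)^n$. We claim that for every multi-index $\beta$,
$$
(L_j/R)^{|\beta|}|\partial^\beta F|\le C_\beta R^{-N_0}\sigma_\gamma H . \tag{12}
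$$
If $\rho_j>1$, this follows from $r^{|\beta|}|\partial^\beta F|\le C_\beta$. If $\rho_j\le1$, it follows from
$$
|\zeta(x)-\zeta(x_\gamma)|\le C\rho_j|x-x_\gamma|/L_j,\qquad |\partial^\beta\chi|\le C_\beta r^{-|\beta|}\zeta^{\max\{n-|\beta|,0\}} .
$$
The case $\beta=0$ gives (10).

Take a Littlewood–Paley decomposition $F=\sum_{i\ge0}F_i$, where $F_i$ has spectrum in $|\xi|\le2^iR/L_j$. For $i\ge1$ the kernels have vanishing moments of all orders, so (12) gives
$$|F_i|\le C2^{-i(N_0+1)}R^{-N_0}\sigma_\gamma H.$$
Since $\|H\psi_\gamma\|_{L^1}\le C\lambda_j^{-s_0}$, Lemma 1(3) yields $\|F_i\psi_\gamma\|_\Psi\le C2^{-i}\omega_j\sigma_\gamma$. Hence $\|F\psi_\gamma\|_\Psi\le C\omega_j\sigma_\gamma$. Using Lemma 1(2), (7) and (10), we obtain
$$
\sum_{\gamma'}\omega_{j'}\big|\langle(\chi-\chi_{\gamma'})\psi_\gamma,\psi_{\gamma'}\rangle\big|
\le\|F\psi_\gamma\|_\Psi+C\omega_j\sum_{\gamma'}|\chi_\gamma-\chi_{\gamma'}|E(\gamma,\gamma')\le C\omega_j\sigma_\gamma .
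$$
Expanding $v=\sum v_\gamma\psi_\gamma$ proves (11). □

We next show that, up to a small error, $P_t$ strictly contracts the sampled coefficients of each band. Put
$$a=2^{-7},\qquad \theta_j=\min\{1,t\lambda_j^p\}.$$

**Lemma 3** *Let $0<\delta\le a$ and $t>0$, and let $b$ be a band of scale $j\ge1$. There is a sequence $(\kappa_m)_{m\in\mathbb Z}$ with*
$$
\sum_m|\kappa_m|\le1-a^2\theta_j,\qquad \sum_m|m|^n|\kappa_m|\le C_\delta\theta_j, \tag{13}
$$
*such that for all $u\in X$ and $\gamma=(b,k)$,*
$$
|(P_tu)_\gamma-u_\gamma|\le C\theta_ju^\sharp_\gamma, \tag{14}
$$
$$
\Big|(P_tu)_\gamma-\sum_m\kappa_mu_{b,k-me_d}\Big|\le C(\delta+p-1+\varepsilon_j)\,\theta_ju^\sharp_\gamma . \tag{15}
$$
*The constant $C$ does not depend on $\delta$ or $p$.*

*Proof* Consider the $1$-periodic function equal to $\max\{a,|y|\}=|y|+(a-|y|)_+$ on $[-\frac12,\frac12]$. Its Fourier coefficients are
$$
\mu_0=\tfrac14+a^2,\qquad
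\mu_m=-\frac{\cos^2\pi ma}{\pi^2m^2}\ \ (m\text{ odd}),\qquad
\mu_m=\frac{\sin^2\pi ma}{\pi^2m^2}\ \ (m\ne0\text{ even}).
$$
Evaluating the series at $y=\frac12$ gives $\mu_0+\sum_{m\ne0}|\mu_m|=\frac12$. Therefore
$$\mu_0-\sum_{m\ne0}|\mu_m|=2a^2 .$$

Let $\mu$ be the convolution of this function with a standard even mollifier supported in $[-\delta,\delta]$. Mollification preserves $\mu_0$ and does not increase any $|\mu_m|$. Also $\mu\ge a$, and $\mu(y)=|y|$ for $2a\le|y|\le\frac12-\delta$.

Put $\tau=t|e_dB_b|^p$, so that $t\lambda_j^p\le\tau\le Ct\lambda_j^p$. Define the real numbers $\kappa_m$ by
$$e^{-\tau\mu(y)}=\sum_m\kappa_me^{2\pi imy}.$$
The $\ell^1$ norm of Fourier coefficients is submultiplicative, so
$$\sum_m|\kappa_m|\le e^{-2a^2\tau}\le1-a^2\theta_j.$$
Since $\mu\ge a$, we have $\|e^{-\tau\mu}-1\|_{C^i}\le C_i\delta^{-i}\theta_j$ for every $i$. Taking $i=n+2$ completes the proof of (13).

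Let $Q=\{|\eta|_\infty\le\frac12,\ |\eta_d|\ge2a\}$, which contains $\operatorname{supp}\hat g_b$. By (3),
$$t|\eta B_b|^p=\tau q(\eta),\qquad q(\eta)=|\eta_d\nu_b+\varepsilon_j\eta'|^p/|\nu_b|^p.$$
On $Q$ we have $q\ge c>0$ and $\|q-|\eta_d|\|_{C^K(Q)}\le C(p-1+\varepsilon_j)$. Since $\tau^ie^{-c\tau}\le C_i\theta_j$ for $i\ge1$, the mean value theorem gives
$$
\|e^{-\tau q}-1\|_{C^K(Q)}\le C\theta_j,\qquad
\|e^{-\tau q}-e^{-\tau|\eta_d|}\|_{C^K(Q)}\le C(p-1+\varepsilon_j)\theta_j .
$$
The first bound and (8) prove (14).

The function $(e^{-\tau|\eta_d|}-e^{-\tau\mu(\eta_d)})\hat g_b(\eta)$ is supported where $\frac12-\delta\le|\eta_d|\le\frac12$. There the first factor has $C^K$ norm $O(\delta^{-K}\theta_j)$. The second has $C^K$ norm $O(\delta^{K+1})$, because the $\hat g_b$ are uniformly smooth and vanish for $|\eta_d|\ge\frac12$. Hence
$$
\big\|(e^{-\tau q}-e^{-\tau\mu(\eta_d)})\hat g_b\big\|_{C^K}\le C(\delta+p-1+\varepsilon_j)\theta_j .
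$$
Multiplication of $\hat g_b$ by $e^{2\pi im\eta_d}$ replaces $k$ by $k-me_d$. So (8) gives (15). □

**Proposition 1** *There are $p\in(1,\frac32)$ and $c,C>0$, depending only on $\Psi$ and $s$, such that for all $u\in X$, $t>0$ and $0<r\le1$,*
$$
\|u+\chi(P_tu-u)\|_\Psi\le\|u\|_\Psi-c\sum_\gamma\omega_j\theta_j\chi_\gamma|u_\gamma|+Ct\,r^{-N}\|u\|_\Psi .
$$

*Proof* Write
$$v=P_tu-u,\qquad S=\sum_\gamma\omega_j\theta_j\chi_\gamma|u_\gamma|,\qquad Z=tr^{-N}\|u\|_\Psi.$$
Since $N\ge2p/\alpha$, we have
$$
\lambda_j^p\rho_j^N\le r^{-N},\qquad\text{and hence}\qquad\theta_j\rho_j^N\le tr^{-N}. \tag{16}
$$
By (9), it follows that
$$
\sum_\gamma\omega_j\theta_j\sigma_\gamma|u_\gamma|\le\epsilon S+C_\epsilon Z . \tag{17}
$$
The numbers $\omega_j$ and $\theta_j$ change by bounded factors between adjacent scales. So (7), (10), (16) and (17) give
$$
\sum_\gamma\omega_j\theta_j\chi_\gamma u^\sharp_\gamma\le C(S+Z),\qquad \sum_\gamma\omega_j\theta_j\rho_j^Nu_\gamma^\sharp\le CZ, \tag{18}
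$$
with $C$ independent of $p$.

Fix $J\ge1$, and choose a Schwartz function $G$ with $\hat G=1$ on all bands of scale at most $J$. We have $\|P_tG-G\|_{L^1}\le t\|(|\xi|^p\hat G)^\vee\|_{L^1}$. Thus (5) gives
$$
\sum_{\gamma:\,j\le J}\omega_j|v_\gamma|\le C_J\|G*v\|_{L^1}\le C_{J,p}\,t\|u\|_\Psi .
$$
Together with (14), this shows that $v\in X$. Since $\sigma_\gamma\le Cr^{-N}$, the scales $j\le J$ contribute at most $C_{J,p}Z$ to the first sum in (1) and to the right side of (11). They contribute at most $C_JZ$ to $S$.

For $j>J$, (10) and (13) give
$$
\sum_m|\kappa_m|\chi_{b,k+me_d}\le(1-a^2\theta_j)\chi_{b,k}+C_\delta\theta_j\sigma_{b,k}.
$$
Multiply (15) by $\omega_j\chi_\gamma$, sum, and use (17) and (18). The first sum in (1) is then at most
$$
\big(-a^2+C(\delta+p-1+\varepsilon_J)+C_\delta\epsilon\big)S+C_{\delta,p,J,\epsilon}Z .
$$
By (11), (14), (9) and (18), the second sum in (1) is at most $C\epsilon S+C_{p,J,\epsilon}Z$.

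First choose $\delta$ and $p-1$ small and $J$ large, and then choose $\epsilon$ small. The total coefficient of $S$ becomes at most $-a^2/2$. □

We can now prove the main result.

**Theorem 1** *Let $\Psi$ be a system from Sect. 3.1 with $0<\alpha<2$, and let $s\ge0$. There are $p>1$ and $C$, depending only on $\Psi$ and $s$, such that the following holds with $N=\max\{N_0,2p/\alpha\}$. For every open mask $\mathfrak M$, every minimizer $u$ and every $0<r\le1$:*

*(1). The coefficients satisfy*
$$
\sum_{\gamma:\,x_\gamma\in\mathfrak M_r}4^{pj}\omega_j|u_\gamma|\le Cr^{-N}\|u\|_\Psi . \tag{19}
$$

*(2). We have $u\in W^{1,1}(\mathfrak M_r)$ and $\|\nabla u\|_{L^1(\mathfrak M_r)}\le Cr^{-N}\|u\|_\Psi$. In particular, $u$ has no jump along any piece of a hypersurface in $\mathfrak M$.*

*(3). In the unweighted case, if $(D-1)\alpha\le2$, then $N=2p/\alpha$, $0<p-s_0<1$, and*
$$\|u\|_{C^{0,p-s_0}(\mathfrak M_r)}\le Cr^{-2p/\alpha}\|u\|_\Psi .$$

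*Proof* (1). The competitor in Proposition 1 agrees with $u$ outside $\mathfrak M$. By minimality,
$$\sum_\gamma\omega_j\min\{t^{-1},\lambda_j^p\}\chi_\gamma|u_\gamma|\le Cr^{-N}\|u\|_\Psi.$$
Let $t\to0$ and apply monotone convergence.

(2). We have
$$
\|\nabla\psi_\gamma\|_{L^1}\le C\lambda_j^{1-s}\omega_j,\qquad \|\psi_\gamma\|_{L^\infty}+\lambda_j^{-1}\|\nabla\psi_\gamma\|_{L^\infty}\le C\lambda_j^{s_0}. \tag{20}
$$
On the set $|x-x_\gamma|\ge r/2$ we have $|B_b(x-x_\gamma)|\ge c/\rho_j$. There the bounds (20) hold with an extra factor $\rho_j^N$.

Split $u=\sum u_\gamma\psi_\gamma$ according to whether $x_\gamma\in\mathfrak M_{r/2}$. Estimate the terms with $x_\gamma\in\mathfrak M_{r/2}$ by (19) and (20). For the other terms, $\mathfrak M_r$ lies in $|x-x_\gamma|\ge r/2$, so the improved bounds and (16) apply. Both series converge absolutely in $W^{1,1}(\mathfrak M_r)$, with the stated bound.

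(3). Here $s=s_0\in(\frac12,1]$ and $D-1\le2/\alpha$, which give $N_0\le2/\alpha$. By (20), $\|\psi_\gamma\|_{C^{0,p-s_0}}\le C\lambda_j^p$, again with an extra factor $\rho_j^N$ on $|x-x_\gamma|\ge r/2$. The same splitting proves the claim. □

In the setting of part (3), the shearlets that are centered at depth greater than $r$ and have length $L_j\le r/R$ carry at most the fraction $CR^{-2p/\alpha}$ of the norm. So the comparison between gap size and shearlet length, which is a sufficient condition in [1, 10], also limits the reconstruction for every mask and every image.

**Remark 2** In the unweighted case, the power $r^{-2p/\alpha}$ in (19) cannot be improved. Let $\gamma_0$ have large scale $j$, direction $D$ and $l=k=0$. Take $f=\psi_{\gamma_0}$ and $\mathfrak M=\{|x_1|<2r\}$, where $r=c_0L_j$.

By Lemma 1, $\|f\|_\Psi\le C$, and there is a set $\Lambda$ of at most $C_\epsilon$ indices in adjacent bands with $\sum_{\gamma\notin\Lambda}|f_\gamma|\le\epsilon$. For $\gamma\in\Lambda$ we have $\|\psi_\gamma\|_{L^2(\mathfrak M)}\le C\sqrt{c_0}$. Let $u=f+g$ be a minimizer with $g=0$ outside $\mathfrak M$. Since $\|g\|_{L^2}\le\|g\|_\Psi$, a small $c_0=c_0(\epsilon)$ ensures that $\sum_\Lambda|g_\gamma|\le\frac14\|g\|_\Psi$. Then
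$$0\ge\|u\|_\Psi-\|f\|_\Psi\ge\tfrac12\|g\|_\Psi-2\epsilon.$$
Hence $|u_{\gamma_0}|\ge\|f\|_{L^2}^2-4\epsilon\ge c$ for a small fixed $\epsilon$. The left side of (19) is therefore at least $c\lambda_j^p\asymp r^{-2p/\alpha}$.

## 4 Inpainting with Specific Image Models

In this section the problem is unweighted, and the mask is the slab $\mathcal M_h=\{|x_1|<h\}$.

### 4.1 A Minimizer That Is Nowhere Smooth

The gain in Theorem 1 cannot be iterated indefinitely. Consecutive scales overlap, so content at scale $j+1$ can lower the norm at scale $j$. This can repeat at every scale.

**Theorem 2** *Let $D=2$ and $\alpha_j=1$ for $j\ge1$. There are windows $\phi,\upsilon$ as in Sect. 3.1, a function $u\in X$ and $h>0$ such that $u$ is the unique minimizer for $\mathcal M_h$ with its exterior values, and $u$ is not $C^3$ on any nonempty open set. For this system, (19) fails with $p=9/4$.*

*Proof* Define $\vartheta\in(0,\pi/2)$ by $\tan\vartheta=1/(9\sqrt8)$. Choose $\upsilon=1$ near $0$. Choose $\hat\phi$ nonincreasing on $[0,\infty)$, equal to $1$ on $[0,\frac1{10}]$ and equal to $\cos\vartheta$ near $\frac19$. Taking $1-\hat\phi^2(y)=e^{-1/(y-1/10)}$ just to the right of $\frac1{10}$ makes $W$ smooth. Near the points $(0,m/9)$ with $m=1,2,3,4$, the function $W$ is constant, with values $\sin\vartheta,\,1,\,1,\,\cos\vartheta$.

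*The image.* Put $C_m(y)=\cos(2\pi my/9)$ and
$$
A=\sum_{m=1}^4c_mC_m,\qquad c_m=\tfrac29\big(1-C_m(4)\big).
$$
By discrete Fourier inversion, $A(k)=1$ if $k\equiv0$, $A(k)=-\frac12$ if $k\equiv\pm4\pmod 9$, and $A(k)=0$ at all other integers. We have
$$\frac{c_4}{c_1}=\frac{1-\cos80^\circ}{1+\cos20^\circ}=0.426\ldots$$
Thus $\beta=(c_4/c_1)\tan\vartheta=0.0167\ldots$ satisfies $\frac1{64}<\beta<8^{-1/2}$. Define
$$
U(y)=\sum_{j\ge0}\beta^j\Big(\frac{c_1}{\sin\vartheta}C_1+c_2C_2+c_3C_3\Big)(4^jy).
$$
Since $C_1(4y)=C_4(y)$ and $\beta c_1\cot\vartheta=c_4$, the multiplier $W_j(0,\cdot)$ maps $U$ to $\beta^jA(4^j\cdot)$. The multiplier $\hat\phi$ maps $U$ to $c_1\cot\vartheta\,C_1$.

Let $u(x)=w(x)U(x_2)$, where $w>0$ is a Schwartz function with spectrum in a small ball about $0$. The spectrum of $u$ lies in small balls about the points $(0,\pm m4^j/9)$, $m=1,2,3$. If the radius is small enough, every window is constant on each of these balls. Only the low-pass window and the windows of the bands $(j,2,0)$ can be nonzero there.

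Let $\Lambda$ be the set of indices in these bands. Then $u_\gamma=0$ outside $\Lambda$. In the low-pass band $u_\gamma=c_1\cot\vartheta\,w(k)C_1(k_2)$, and
$$
u_{(j,2,0),k}=8^{-j/2}\beta^j\,w(x_\gamma)A(k_2). \tag{21}
$$
The centers at scale $j$ have density $8^j$. So, for large $j$, this scale contributes $\asymp(\sqrt8\beta)^j$ to the norm, both in the whole plane and in any fixed ball. Hence $u\in X$. For $r<h$ and $p=9/4$ the sum in (19) diverges, since $4^{9/4}\sqrt8\,\beta=64\beta>1$.

If $u$ were $C^3$ on an open set, then $U$ would be $C^3$ on an interval. Its filtered version $\beta^jA(4^j\cdot)$ would then be $O(64^{-j})$ on a smaller interval. This is impossible, because it equals $\beta^j$ on $9\cdot4^{-j}\mathbb Z$.

*A dual certificate.* At $k=0,\pm1,\pm2,\pm3,\pm4$, the function $C_1-\frac19C_4$ has the rounded values
$$0.889,\quad0.870,\quad0.089,\quad-0.444,\quad-0.959 .$$
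Choose $z_0\in\mathbb R$ and $z_1>0$ so that $z=z_0+z_1(C_1-\frac19C_4)$ has $z(0)=1$ and $z(\pm4)=-1$. On the integers, $|z|\le1$ and $zA=|A|$.

Put $z_\gamma=z(k_2)$ in the bands $(j,2,0)$, and $z_\gamma=\operatorname{sgn}C_1(k_2)$ in the low-pass band. Then $|z_\gamma|\le1$ and $z_\gamma u_\gamma=|u_\gamma|$ on $\Lambda$. Poisson summation and (4) give
$$
\begin{aligned}
\sum_kz(k_2)\psi_{(j,2,0),k}(x)&=8^{j/2}z_1\big(\sin\vartheta\,C_1-\tfrac19\cos\vartheta\,C_4\big)(4^jx_2)\\
&=z_1\sin\vartheta\,\big(G_j(x)-G_{j+1}(x)\big),
\end{aligned}
$$
where $G_j(x)=8^{j/2}C_1(4^jx_2)$. The sum over $j$ telescopes.

Let $g\in X$. In its frame expansion only the scales $J-1$ and $J$ contribute to $\int gG_J$. By (5),
$$\Big|\int gG_J\Big|\le C\sum_{\gamma:\,j\ge J-1}|g_\gamma|\longrightarrow0 .$$
The low-pass sum $\sum_kz_\gamma\psi_\gamma$ is a linear combination of $1$ and $C_1(x_2)$. Consequently there is one such combination $F(x_2)$ with
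$$
\sum_{\gamma\in\Lambda}z_\gamma g_\gamma=\int g(x)F(x_2)\,dx\qquad\text{for all }g\in X .
$$

*Minimality.* Let $\Theta$ be smooth and $4$-periodic, with mean zero and $\Theta=1$ on $[-1,1]$. Put $F_h(x)=\Theta(x_1/h)F(x_2)$. If $g$ vanishes outside $\mathcal M_h$, then
$$\int gF=\int gF_h=\sum_\gamma g_\gamma\int\psi_\gamma F_h .$$
The spectrum of $F_h$ lies in $\{|\xi_1|\ge1/(4h),\ |\xi_2|\le\frac19\}$. For small $h$, the integrals $\int\psi_\gamma F_h$ therefore vanish if $\gamma\in\Lambda$ or $4^j<1/(2h)$. The remaining ones have modulus at most $C8^{-j/2}\le\frac12$. Thus
$$
\|u+g\|_\Psi\ge\operatorname{Re}\sum_{\gamma\in\Lambda}z_\gamma(u_\gamma+g_\gamma)+\sum_{\gamma\notin\Lambda}|g_\gamma|\ge\|u\|_\Psi+\frac12\sum_{\gamma\notin\Lambda}|g_\gamma| .
$$
So $u$ is a minimizer. If the last sum vanishes, then $\hat g$ is supported in $|\xi_1|\le\max\{|\xi_2|,\frac18\}$. Since $\hat g$ is entire in $\xi_1$, this forces $g=0$. □

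### 4.2 Exact Recovery of Edges When $\alpha=0$

If the shearlets do not get shorter as the scale increases, jumps can cross the hole. The proof uses the cluster coherence method of [15].

**Theorem 3** *Let $\Psi$ be a system from Sect. 3.1 with $\alpha_j=0$ for all $j$. There is $h>0$ such that every $f\in BV(\mathbb R^D)$ with spectrum in $\mathcal T$ is the unique minimizer for $\mathcal M_h$ with its exterior values. In particular, the discontinuous image (6) is recovered exactly.*

*Proof* Here $s=s_0=\frac12$, so $f\in X$ by Remark 1. Its coefficients are supported in the set $\Lambda$ of indices whose bands meet $\mathcal T$. There are boundedly many such bands at each scale, and at large scales $|\xi_D|\ge c\lambda_j$ on them.

Fix any $\gamma=(b,k)$, and put $\mu=\max\{1,\sup_{\Omega_b}|\xi_D|\}\le\lambda_j$. Multiplication by $1_{\mathcal M_h}$ creates no new frequencies in $\xi_D$. So among the $\gamma'\in\Lambda$, only those with $\lambda_{j'}\le C\mu$ can correlate with $1_{\mathcal M_h}\psi_\gamma$. By (5), the sum of their $|\psi_{\gamma'}|$ is at most $C\sqrt\mu$.

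The first row of $B_b^{-1}$ has length at least $c\mu/\lambda_j$. This is clear at scale $0$. For $d\ne1$ the length is comparable to $1$. For $d=1$ it is comparable to $(1+|l|)/\lambda_j$, while $\mu\le C(1+|l|)$. A change of variables now gives
$$\int_{\mathcal M_h}|\psi_\gamma|\le C\lambda_j^{-1/2}\min\{1,h\lambda_j/\mu\}.$$
Therefore
$$
\sum_{\gamma'\in\Lambda}|\langle1_{\mathcal M_h}\psi_\gamma,\psi_{\gamma'}\rangle|\le C(\mu/\lambda_j)^{1/2}\min\{1,h\lambda_j/\mu\}\le C\sqrt h .
$$
If $g\in X$ vanishes outside $\mathcal M_h$, its frame expansion gives $\sum_\Lambda|g_{\gamma'}|\le C\sqrt h\,\|g\|_\Psi$. Hence
$$\|f+g\|_\Psi\ge\|f\|_\Psi+(1-2C\sqrt h)\|g\|_\Psi,$$
and it suffices to take $h$ small. □

## 5 Inpainting with an Additional TV or TGV Term

Shearlets are combined with TGV [3] in [13, 17], and the reweighted scheme of [17] is used in [1]. We consider the underlying convex problem with fixed weights. Let $\|\cdot\|_{\mathrm M}$ denote the total variation norm of a measure, and let $\mathcal E$ be the symmetrized gradient. For $a_0,a_1>0$ put
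$$
\mathcal R(u)=\inf_{\mathbf w}\big\{a_1\|\nabla u-\mathbf w\|_{\mathrm M}+a_0\|\mathcal E\mathbf w\|_{\mathrm M}\big\}.
$$
For TGV the infimum runs over integrable vector fields. For TV only $\mathbf w=0$ is allowed. In both cases, $u\in L^1$ and $\mathcal R(u)<\infty$ imply $u\in BV$.

**Theorem 4** *Let $\Psi$ be a system from Sect. 3.1 with $0<\alpha<2$, let $s>0$, and let $\mathfrak M$ be open. Suppose that $u\in X$ has $\mathcal R(u)<\infty$ and minimizes $\|\cdot\|_\Psi+\mathcal R$ among the functions that agree with it outside $\mathfrak M$. Then $u\in W^{1,1}_{\rm loc}(\mathfrak M)$. In the unweighted case with $(D-1)\alpha<2$, the function $u$ is locally Hölder continuous in $\mathfrak M$ of every order less than $1-s_0$.*

*Proof* Fix $r$, and take $p$ and $\chi$ as in Proposition 1. Constants may now depend on $r$, $a_0$ and $a_1$. Let $0<t\le1$. Since $p>1$, the kernel of $P_t$ has first absolute moment $Ct^{1/p}$. Hence
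$$\|P_tu-u\|_{L^1}\le Ct^{1/p}\|\nabla u\|_{\mathrm M},$$
and every finite measure $\nu$ satisfies
$$
\|(1-\chi)\nu+\chi P_t\nu\|_{\mathrm M}\le\int(1-\chi+P_t\chi)\,d|\nu|\le(1+Ct^{1/p})\|\nu\|_{\mathrm M}.
$$

We also have
$$\|P_t\mathbf w-\mathbf w\|_{L^1}\le Ct^{1/p}\|\mathcal E\mathbf w\|_{\mathrm M}.$$
Indeed, the symbol of $\mathcal E$ is injective for $\xi\ne0$. So $\hat{\mathbf w}=M\,\widehat{\mathcal E\mathbf w}$, where $M$ is smooth away from $0$ and homogeneous of degree $-1$. The dyadic piece of $(1-e^{-|\xi|^p})M(\xi)$ at $|\xi|\asymp2^i$ has a kernel of $L^1$ norm at most $C\min\{2^{i(p-1)},2^{-i}\}$. Summing over $i\in\mathbb Z$ and rescaling proves the bound.

Put $u_t=u+\chi(P_tu-u)$ and $\mathbf w_t=\mathbf w+\chi(P_t\mathbf w-\mathbf w)$. Then
$$
\begin{aligned}
\nabla u_t-\mathbf w_t&=(1-\chi)(\nabla u-\mathbf w)+\chi P_t(\nabla u-\mathbf w)+(P_tu-u)\nabla\chi,\\
\mathcal E\mathbf w_t&=(1-\chi)\mathcal E\mathbf w+\chi P_t\mathcal E\mathbf w+\operatorname{sym}\big(\nabla\chi\otimes(P_t\mathbf w-\mathbf w)\big).
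\end{aligned}
$$
Applying the three bounds and taking the infimum over $\mathbf w$ gives
$$\mathcal R(u_t)\le\mathcal R(u)+C_ut^{1/p}.$$
Minimality and Proposition 1 now yield $\sum_\gamma\omega_j\theta_j\chi_\gamma|u_\gamma|\le C_ut^{1/p}$. Choosing $t=\lambda_j^{-p}$, we obtain
$$
\sum_{\gamma\text{ of scale }j,\ x_\gamma\in\mathfrak M_r}\omega_j|u_\gamma|\le C_u\lambda_j^{-1}.
$$
So the sum in (19) is finite when $p$ is replaced by any exponent less than $1$. Both conclusions follow from (20) and the splitting used in the proof of Theorem 1. □

## References

1. Amiri, Z., Kamyabi-Gol, R.A.: Inpainting via high-dimensional universal shearlet systems. Acta Appl. Math. (2018). https://doi.org/10.1007/s10440-018-0159-0
2. Blumenthal, R.M., Getoor, R.K.: Some theorems on stable processes. Trans. Am. Math. Soc. **95**, 263–273 (1960)
3. Bredies, K., Kunisch, K., Pock, T.: Total generalized variation. SIAM J. Imaging Sci. **3**, 492–526 (2010)
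4. Bucur, C., Dipierro, S., Lombardini, L., Valdinoci, E.: Continuity of $s$-minimal functions. arXiv:2407.20079
5. Caffarelli, L., Roquejoffre, J.-M., Savin, O.: Nonlocal minimal surfaces. Commun. Pure Appl. Math. **63**, 1111–1144 (2010)
6. Caselles, V., Chambolle, A., Novaga, M.: The discontinuity set of solutions of the TV denoising problem and some extensions. Multiscale Model. Simul. **6**, 879–894 (2007)
7. Chambolle, A., Łasica, M.: Inclusion and estimates for the jumps of minimizers in variational denoising. arXiv:2312.01900
8. Do, V.T., Levie, R., Kutyniok, G.: Analysis of simultaneous inpainting and geometric separation based on sparse decomposition. arXiv:2009.09398
9. Elad, M., Starck, J.-L., Querre, P., Donoho, D.L.: Simultaneous cartoon and texture image inpainting using morphological component analysis (MCA). Appl. Comput. Harmon. Anal. **19**, 340–358 (2005)
10. Genzel, M., Kutyniok, G.: Asymptotic analysis of inpainting via universal shearlet systems. SIAM J. Imaging Sci. **7**, 2301–2339 (2014)
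11. Guo, K., Labate, D.: The construction of smooth Parseval frames of shearlets. Math. Model. Nat. Phenom. **8**, 82–105 (2013)
12. Guo, K., Labate, D., Rodriguez Ayllon, J.P.: Image inpainting using sparse multiscale representations: image recovery performance guarantees. Appl. Comput. Harmon. Anal. **49**, 343–380 (2020)
13. Guo, W., Qin, J., Yin, W.: A new detail-preserving regularization scheme. SIAM J. Imaging Sci. **7**, 1309–1334 (2014)
14. Han, B., Zhuang, X.: Smooth affine shear tight frames with MRA structure. Appl. Comput. Harmon. Anal. **39**, 300–338 (2015)
15. King, E.J., Kutyniok, G., Zhuang, X.: Analysis of inpainting via clustered sparsity and microlocal analysis. J. Math. Imaging Vis. **48**, 205–234 (2014)
16. Li, D.: On a frequency localized Bernstein inequality and some generalized Poincaré-type inequalities. Math. Res. Lett. **20**, 933–945 (2013)
17. Ma, J., März, M.: A multilevel based reweighting algorithm with joint regularizers for sparse recovery. arXiv:1604.06941
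18. Savaré, G.: Regularity results for elliptic equations in Lipschitz domains. J. Funct. Anal. **152**, 176–201 (1998)
19. Regularity for nonlocal functionals with linear growth. Preprint, arXiv:2612.48273
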